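# Efficiency bounds for the ergodic estimators of the reflected Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary Ornstein–Uhlenbeck process reflected at zero and sampled with a fixed step $h$, we compare the asymptotic covariance of the three-moment estimator of Hu and Xi with the local asymptotic minimax bound. The estimator is never efficient. However, when the level of mean reversion $\theta$ is nonnegative, it loses at most an absolute (non-explicit) factor, whatever the parameters and the step. We compute the limits of the loss as $h\to0$ and as $h\to\infty$, and prove that their maxima over $\theta\ge0$ are $1.7088\ldots$ and $(\pi-2)^2$, respectively. If negative $\theta$ is allowed, the loss is unbounded.

## 1. Introduction

Let $W$ be a standard Brownian motion on a filtered probability space. The reflected Ornstein–Uhlenbeck (ROU) process solves
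$$dX_u=\kappa(\theta-X_u)\,du+\sigma\,dW_u+dL_u,\qquad X_u\ge0,\tag{1.1}$$
where $\kappa,\sigma>0$, and $L$ is continuous, nondecreasing and grows only when $X=0$. It models queues with reneging (Ward and Glynn [20]). We allow any real $\theta$, assume throughout that $X$ is stationary, and observe $X_0,X_h,\dots,X_{nh}$.

Hu et al. [7] estimated the drift from two sample moments. Hu and Xi [8], working with $\theta>0$, added a third and estimated $\vartheta=(\kappa,\theta,\sigma)$ by the solution $\hat\vartheta_n$ of
$$\frac1n\sum_{i=1}^n\big(X_{ih},\,X_{ih}^2,\,X_{(i-1)h}X_{ih}\big)=g(\vartheta):=\mathbb E_\vartheta\big(X_h,\,X_h^2,\,X_0X_h\big).\tag{1.2}$$
Under a nonsingularity condition, which they checked numerically, they obtained $\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow N(0,\Sigma)$ for each fixed $h$. Without reflection these three moments are asymptotically efficient. We ask how much can be gained over them when the barrier is present.

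Earlier work on (1.1) includes maximum likelihood for continuous records (Bo et al. [2]) and least squares for vanishing steps (Han and Zhang [6]). Wang [19] proved local asymptotic normality at a fixed step for the drift of a diffusion reflected on an interval. Jacobsen [9] and Sørensen [17] gave conditions for estimating functions to be efficient at small steps. We know of no earlier comparison of $\Sigma$ with the information bound.

Let $I$ be the Fisher information of one transition. We measure the loss of efficiency, in the worst direction and for $\sigma$, by
$$\mathcal R=\max_{a\ne0}\frac{a^T\Sigma a}{a^TI^{-1}a},\qquad \mathcal R_\sigma=\frac{\Sigma_{33}}{(I^{-1})_{33}}.$$
Both depend only on $v=\sqrt{2\kappa}\,\theta/\sigma$ and $t=\kappa h$. We prove that
$$1<\mathcal R(v,t)\le C_*\qquad\text{for all }v\ge0,\ t>0,$$
with an absolute constant $C_*$, and that
$$\max_{v\ge0}\lim_{t\to0}\mathcal R=1.7088\ldots,\qquad \max_{v\ge0}\lim_{t\to\infty}\mathcal R=(\pi-2)^2=1.3032\ldots$$
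These limits concern asymptotic covariances, so they are taken after $n\to\infty$. We do not determine the best value of $C_*$.

The two losses have different causes. At small steps the likelihood exploits $L$, which the first two moments miss and which enters the third as noise. As a result, even $\hat\sigma_n$ remains inefficient as $h\to0$. At large steps the information on $\sigma$ is carried by the first eigenfunction, and reflection prevents that function from being linear.

Section 2 expresses the loss as an angle between two subspaces. Section 3 finds its limits and proves the uniform bound. Section 4 gives the sharp constants and shows that the bound fails for negative $\theta$. Section 5 lists some numerical values.

## 2. Information bound and loss of efficiency

Fix the true parameter and replace $X$ by $\sqrt{2\kappa}X_{\cdot/\kappa}/\sigma$. The step becomes $t$, the equation becomes
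$$dX_u=(v-X_u)\,du+\sqrt2\,dW_u+dL_u,\tag{2.1}$$
and the invariant density is $\nu(x)=\phi(x-v)/\Phi(v)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

Put $Y=x-v$ and $Y_u=X_u-v$. Neighbouring parameters correspond to the generators
$$e^\gamma\big[\partial_x^2+(v-x+\psi'(x))\partial_x\big],\qquad \psi\in\operatorname{span}\{Y,Y^2\}.$$
Their invariant densities are proportional to $e^\psi\nu$, and $\sigma$ is multiplied by $e^{\gamma/2}$. We use $(\psi,\gamma)$ as local coordinates.

Fix $v_0\le0$. In Sections 2 and 3, **constants and limits in $t$ are uniform in $v\ge v_0$**, with $\psi\in\{Y,Y^2\}$. In this range $\nu$ is bounded, $Y$ has bounded moments, and the covariance matrix of $(Y,Y^2)$ has a bounded inverse.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\bar f=f-\langle f,1\rangle$. We write $\|\cdot\|_p$ for norms of random variables, and identify $F(x,y)$ with $F(X_0,X_t)$. With $r=\nu(0)$, integration by parts gives
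$$\langle Y,f\rangle=\langle1,f'\rangle+rf(0).\tag{2.2}$$
Hence the mean and variance of $\nu$ are $m=v+r$ and $s=1-rm$. Put $k=m^2/s$.

Let $P_u=e^{-uA}$ be the semigroup of (2.1), and $T_0$ the hitting time of zero. The operator $A$ has eigenvalues $0=\lambda_0<\lambda_1<\cdots$ and orthonormal eigenfunctions $\varphi_j$ with $\varphi_j'(0)=0$. The transition density is positive and equals $K_t(x,y)\nu(y)$, where (Linetsky [14])
$$K_t(x,y)=\sum_{j\ge0}e^{-\lambda_jt}\varphi_j(x)\varphi_j(y).$$
Put $\omega_j=\lambda_j\langle x,\varphi_j\rangle^2$. Then
$$\rho^2=\frac{\omega_1}{\lambda_1s}$$
is the squared correlation of $X_0$ and $\varphi_1(X_0)$. The first lemma collects standard facts.

**Lemma 2.1.**

(i) *The functions $\varphi_j'/\sqrt{\lambda_j}$, $j\ge1$, form an orthonormal eigenbasis for the Dirichlet problem, with eigenvalues $\mu_j=\lambda_j-1$. Moreover $\lambda_{j+1}\ge\lambda_j+1$, and*
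$$(P_uf)'(x)=e^{-u}\,\mathbb E_x[f'(X_u);\,T_0>u].\tag{2.3}$$

(ii) *We have $\sum_{j\ge1}\omega_j=1$, $\sum_{j\ge1}\omega_j/\lambda_j=s$, $0<\rho^2<1$, and $1-\rho^2\le1/s-\lambda_1$.*

(iii) *For $p\ge2$,*
$$\|Yf\|+\sup|f|\sqrt\nu\le C(\|f\|+\|f'\|),\qquad \|\varphi_j\|_{L^p(\nu)}\le(p-1)^{\lambda_j/2},\qquad \|X_u-X_0\|_p\le C_p\sqrt u.$$

*Proof.* (i) Differentiate the eigenvalue equation. The system is complete because the $\varphi_j$ span the form domain, whose derivatives are dense in $L^2(\nu)$. This gives (2.3), and the min–max principle gives $\mu_{j+1}\ge\lambda_j$.

(ii) The sums are Parseval's identity for $1$ in the Dirichlet basis and for $\bar x$ in the basis $(\varphi_j)$. The ground state $\varphi_1'$ has one sign and is not constant, so $0<\rho^2<1$. Finally, $1/s$ is the mean of the $\lambda_j$ under the weights $\omega_j/(\lambda_js)$, so it is at least $\lambda_1+1-\rho^2$.

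(iii) Apply (2.2) to $(x-v^+)f^2$, whose boundary term is nonpositive, to bound $\|Yf\|$. Then use $f^2\nu(x)=\int_x^\infty(Yf^2-2ff')\nu$. The second bound is hypercontractivity, which holds because $(-\log\nu)''=1$ on an interval [1]. For the third, subtract from (2.1) the equation of the reversed path, as in Lyons and Zheng [15]. This gives $\sqrt2(X_u-X_0)=W_u-\tilde W_u$ for another Brownian motion $\tilde W$. $\square$

After conjugation by $\sqrt\nu$, the generator is defined by a closed form that is analytic in $\vartheta$ on the fixed domain $\{f\in H^1(\mathbb R_+):xf\in L^2\}$. Point evaluations are continuous on this domain. By analytic perturbation theory [10, Ch. VII], the eigenvalues, eigenfunctions and transition density are therefore analytic in $\vartheta$.

Let $S_\psi$ be the score of the transition density in the direction $\psi$, and let $S_*=t\,\partial_t\log K_t$ be the score for $\gamma$. By reversibility, given $X_{t/2}$, the two paths $(X_{t/2\pm u})_{u\le t/2}$ are independent solutions of (2.1). Let $H^\pm$ be the values on these two paths of
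$$H=\frac{\sqrt2}{e^t-1}\int_0^{(t/2)\wedge T_0}e^u\,dW_u.$$
This is a weight of Bismut's type (cf. Deuschel and Zambotti [3]).

**Lemma 2.2.** *We have $S_\psi=\mathbb E[G_\psi\mid X_0,X_t]$ and $S_*=\mathbb E[G_*\mid X_0,X_t]$, where*
$$G_\psi=\frac1{\sqrt2}\int_0^t\psi'(X_u)\,dW_u,\qquad G_*=-tH^+H^-.$$
*Furthermore, $\|G_\psi\|_4\le C\sqrt t$ and $\|G_*\|_4\le\sqrt3\,t/(e^t-1)$.*

*Proof.* The statements on $G_\psi$ follow from Girsanov's theorem and Burkholder's inequality. For smooth compactly supported $f$,
$$f(X_{t/2})=P_{t/2}f(X_0)+\sqrt2\int_0^{t/2}(P_{t/2-u}f)'(X_u)\,dW_u.$$
The Itô isometry and (2.3) give $\mathbb E_z[f(X_{t/2})H]=(P_{t/2}f)'(z)$. Hence $\mathbb E_z[H\mid X_{t/2}=y]=\partial_z\log K_{t/2}(z,y)$. The representation of $S_*$ now follows from
$$\partial_tK_t(x,y)=-\int\partial_zK_{t/2}(z,x)\,\partial_zK_{t/2}(z,y)\,\nu(z)\,dz.$$
Optional stopping gives $\mathbb E_zH^4\le3(e^t-1)^{-2}$, and conditional independence gives the bound on $G_*$. $\square$

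We next use the martingale approximation of Gordin and Lifšic [4], whose role in efficiency theory is classical (see Greenwood and Wefelmeyer [5]). For square-integrable $F$, put $b(x)=\mathbb E[F\mid X_0=x]$ and $U=(1-P_t)^{-1}\bar b$, and define
$$\mathcal MF=F-\mathbb EF+U(y)-U(x).$$
Then $\mathbb E[\mathcal MF\mid X_0]=0$. The map $\mathcal M$ fixes the scores, and annihilates constants and differences $f(y)-f(x)$. It satisfies
$$\|\mathcal MF-(F-\mathbb EF)\|_2\le\frac{2\|\bar b\|}{1-e^{-t}},\qquad \|\mathcal Mf\|_2^2=\langle\bar f,\coth(tA/2)\bar f\rangle,\tag{2.4}$$
where $f$ is a function of one variable.

Let $\mathcal S$ be the span of the three scores, and $\Pi$ the orthogonal projection onto it. Let $\mathcal V$ be the image under $\mathcal M$ of the polynomials in $(x,y)$ of degree at most two.

**Theorem 2.1.** *Let $\kappa,\sigma,h>0$ and $\theta\in\mathbb R$.*

(i) *With probability tending to one, (1.2) has a unique solution, and $\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow N(0,\Sigma)$.*

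(ii) *The matrix $I$ is invertible. For any estimators $\tilde\vartheta_n$ and any $a\in\mathbb R^3$,*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta'-\vartheta|\le B/\sqrt n}n\,\mathbb E_{\vartheta'}\big[a^T(\tilde\vartheta_n-\vartheta')\big]^2\ge a^TI^{-1}a.\tag{2.5}$$
*There is a regular estimator with limit law $N(0,I^{-1})$.*

(iii) *We have*
$$\mathcal R=\max_{0\ne Z\in\mathcal V}\frac{\|Z\|_2^2}{\|\Pi Z\|_2^2}>1,$$
*and $\mathcal R_\sigma$ is this ratio at any nonzero $Z\in\mathcal V$ orthogonal to the scores $S_\psi$.*

*Proof.* The density of $(X_0,X_t)$ is smooth in the parameter, and its scores have locally bounded fourth moments by Lemma 2.2. Its Fisher information is thus continuous, so it is differentiable in quadratic mean [18, Lemma 7.6]. The same holds for $\nu$, and hence for the transition density.

The score of the pair is $S+\bar\psi(X_0)$, where $S=S_\psi+\gamma S_*$. Since the two marginals agree at every parameter, this score is orthogonal to every $U(y)-U(x)$. It follows that the derivative of $\mathbb EF$, for polynomial $F$, is $\mathbb E[\mathcal MF\,S]$. It also follows that, for $f\in L^2(\nu)$,
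$$\mathbb E[\mathcal Mf\,S_\psi]=\langle\bar f,\psi\rangle,\qquad \mathbb E[\mathcal Mf\,S_*]=0.\tag{2.6}$$
By Lemma 2.1 and Jensen's inequality,
$$-\mathbb E[\mathcal M(\bar x\bar y)\,S_*]=-t\,\partial_t\operatorname{Cov}(X_0,X_t)=t\sum_{j\ge1}\omega_je^{-\lambda_jt}\ge ts\,e^{-t/s}.\tag{2.7}$$
In particular, the nonsingularity condition of [8] always holds.

Let $V$ be the Gram matrix of $\mathbf Z=(\mathcal MY,\mathcal MY^2,\mathcal M(\bar x\bar y))^T$, and let $D$ be the matrix of its inner products with the scores. By (2.6) and (2.7), $D$ is block triangular and invertible. So $V$ and $I$ are invertible too.

(i) The first two moments determine $\nu$, which lies in an exponential family. Given $\nu$, the third is strictly monotone in $\sigma$ by (2.7). Thus $g$ is injective with invertible derivative, and by invariance of domain it has a differentiable inverse on an open set. The martingale central limit theorem and the delta method give (i), with $\Sigma=D^{-1}VD^{-T}$ in the local coordinates.

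(ii) A stationary ergodic Markov model with positive densities, differentiable in quadratic mean, is locally asymptotically normal (Roussas [16, Ch. 2]). Then (2.5) is the local asymptotic minimax theorem [18, Ch. 8]. Le Cam's one-step correction of the $\sqrt n$-consistent estimator in (i) is regular and efficient [12, Ch. 6].

(iii) For $Z=a^TD^{-1}\mathbf Z$ we have $\|Z\|_2^2=a^T\Sigma a$ and $\|\Pi Z\|_2^2=a^TI^{-1}a$. This proves both formulas.

If $\mathcal R=1$, then $S_*\in\mathcal V$. Since $S_*$ is symmetric in $(x,y)$, it is then a symmetric quadratic polynomial. The Neumann condition $\partial_xS_*(0,y)=0$ excludes the term $xy$. But $S_*$ is orthogonal to all functions of one variable, so $S_*=0$, contradicting (2.7). $\square$

## 3. Limits of the loss and a uniform bound

We may rescale the scores and change the basis of $\mathcal V$ without changing $\mathcal R$ or $\mathcal R_\sigma$. Where $V$, $I$ and $D^{-1}$ are bounded, $I^{-1}\preceq\Sigma$ is bounded too, and both ratios are uniformly continuous in $(V,I,D)$. It therefore suffices to find these three matrices up to $o(1)$.

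We first compare $X$ with the unreflected process $X^o$ that has the same $X_0$ and $W$. Write $\zeta=(Y_t-e^{-t}Y_0)/\sqrt{1-e^{-2t}}$ and $\psi'=a_0+a_1Y$. The scores of the unreflected model are the quadratic polynomials
$$\begin{aligned}
S^o_\psi&=\frac{a_0(1-e^{-t})+a_1te^{-t}Y_0}{\sqrt{1-e^{-2t}}}\,\zeta+\frac{a_1}2\Big(1-\frac{2t}{e^{2t}-1}\Big)(\zeta^2-1),\\
S^o_*&=\frac{t}{e^{2t}-1}(\zeta^2-1)-\frac{t}{\sqrt{e^{2t}-1}}\,Y_0\zeta .
\end{aligned}$$

**Lemma 3.1.** *Suppose that $t\to0$, or that $t$ is bounded and $v\to\infty$. Then, with all functions evaluated at $(X_0,X_t)$,*
$$t^{-1/2}\|S_\psi-S^o_\psi\|_2+\|S_*-S^o_*\|_2\to0.$$

*Proof.* In both cases $\varepsilon=\mathbb P(T_0\le t)\to0$. This is uniform in the first case because $\varepsilon$ decreases in $v$, by stochastic comparison.

Let $(S,G)$ be $t^{-1/2}(S_\psi,G_\psi)$ or $(S_*,G_*)$. The process $X^o$ is a stationary Ornstein–Uhlenbeck process conditioned on $X^o_0\ge0$. So Lemma 2.2, without the stopping, gives $S^o(X_0,X^o_t)=\mathbb E[G^o\mid X_0,X_t^o]$ with $\|G^o\|_4\le C$.

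On $\{T_0>t\}$ the paths agree, and so do $G$ and $G^o$. By Lemma 2.1(iii), $S^o(X_0,X_t)$ is also bounded in $L^4$. Hence, for $|F|\le1$,
$$\mathbb E[F\,(S-S^o)]=\mathbb E[F\,(G-S^o)]=O(\varepsilon^{3/4}),$$
because the corresponding expectation for $X^o$ vanishes. Thus $S-S^o\to0$ in $L^1$, and in $L^2$ by interpolation. $\square$

On $\{T_0>t\}$, $\zeta$ equals a standard normal variable $N$ that is independent of $X_0$. So, as $t\to0$,
$$\sqrt{2/t}\,S_\psi-\psi'(X_0)N\to0,\qquad S_*-\tfrac12(N^2-1)\to0,\qquad \frac{X_t-X_0}{\sqrt{2t}}-N\to0.\tag{3.1}$$
The first two limits hold in $L^2$, and the third in every $L^p$.

Define the contraction $J$ on $L^2(\nu)$ by
$$Jf=(A^{-1}\bar f)'=\nu^{-1}\int_x^\infty\bar f\nu.$$
Then $\langle Jf,f_1'\rangle=\langle\bar f,f_1\rangle$ and $\|Jf\|^2=\langle\bar f,A^{-1}\bar f\rangle$. Direct calculation gives
$$J(x^2-vx)=x,\qquad \tau:=Jx=1-r\,\frac{\Phi(v-x)}{\phi(v-x)}.$$
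The function $\tau$ increases from $\tau(0)=0$ to $1$. The next lemma isolates the effect of the barrier on the third moment. Local-time corrections to realized variance are known in related models (see Lejay and Pigato [13]).

**Lemma 3.2.** *Let $b(x)=\mathbb E_x(X_t-x)^2/(4t)$ and $c=2/(3\sqrt\pi)$. As $t\to0$,*
$$\|t^{-1/2}Jb-c(1-\tau)\|\to0.$$

*Proof.* Itô's formula gives
$$b(x)-\frac12=\frac1{2t}\int_0^t\Big[(v-x)\mathbb E_x(X_u-x)-\mathbb E_x(X_u-x)^2\Big]du-\frac{x}{2t}\,\mathbb E_xL_t.$$
By (3.1), $\mathbb E_x(X_u-x)=o(\sqrt u)$ in $L^4(\nu)$. The integral term is therefore $o(\sqrt t)$ in $L^2(\nu)$.

For centred $f$, (2.2) gives $\langle1-\tau,f'\rangle=-rf(0)$. Put $\beta(dx)=\frac12t^{-3/2}x\,\mathbb E_xL_t\,dx$. By duality, it remains to show that
$$\int f\nu\,d\beta-crf(0)\to0\quad\text{uniformly over centred }f\text{ with }\|f'\|\le1.\tag{3.2}$$
Skorokhod's lemma, applied to $e^uX_u$, gives $e^{-t}(\Xi-x)^+\le L_t\le(\Xi-x)^+$, where
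$$\Xi=\sup_{u\le t}\Big(-v(e^u-1)-\sqrt2\int_0^ue^z\,dW_z\Big).$$
The variable $\Xi/\sqrt t$ has bounded moments, and converges in law to $\sqrt2|N|$ when $v$ stays bounded. Hence $\int\sqrt x\,d\beta\to0$. The total mass
$$\beta(\mathbb R_+)=(1+O(t))\,\frac{\mathbb E\,\Xi^3}{12\,t^{3/2}}$$
is bounded, and tends to $c$ locally uniformly in $v$.

By Lemma 2.1(iii), $f\nu$ is bounded in $H^1(dx)$, and hence is uniformly Hölder continuous of order $1/2$. So $\int f\nu\,d\beta=rf(0)\beta(\mathbb R_+)+o(1)$. The same lemma gives $|rf(0)|\le C\sqrt r$, which vanishes as $v\to\infty$. This proves (3.2) uniformly in $v\ge v_0$. $\square$

Decompose $\tau=\alpha+\alpha_1x+\tau^\perp$, with $\tau^\perp$ orthogonal to $1$ and $x$. We have
$$\langle\tau,1\rangle=s,\qquad \langle\tau,x\rangle=\frac{m+vs}2,\qquad \|x\|^2=1+vm=(k+1)s.$$
It follows that
$$2\alpha=(k+1)s-(k-1).\tag{3.3}$$
This is positive, because $2\alpha s=s(2+vm)-m^2$ is the covariance determinant of $(x,x^2-vx)$. Define
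$$\Lambda(v)=\|\tau^\perp\|^2/\alpha^2>0.$$

**Theorem 3.1.** *For every $v_0\le0$, uniformly in $v\ge v_0$,*
$$\lim_{t\to0}\mathcal R=1+\Big(1+k+\frac{16}{9\pi}\Big)\Lambda,\qquad \lim_{t\to0}\mathcal R_\sigma=1+\frac{16}{9\pi}\Lambda,\tag{3.4}$$
$$\lim_{t\to\infty}\mathcal R=\lim_{t\to\infty}\mathcal R_\sigma=\rho^{-4}.\tag{3.5}$$

*Proof.* **Small steps.** Let $F=(y-x)^2/(4t)$, so that $\mathcal MF=F-b+\mathcal Mb$ with $b$ as in Lemma 3.2. By (3.1), $\|\bar b\|\to0$ and $\|F-b-S_*\|_2\to0$. Since $0\le\coth z-1/z\le1$, (2.4) gives
$$\|\mathcal Mf\|_2^2=\frac2t\|Jf\|^2+O(\|\bar f\|^2).$$
Combine this with (2.6), (3.1) and Lemma 3.2. The Gram matrix of
$$\sqrt{2/t}\,S_\psi,\quad \sqrt2S_*,\quad \sqrt{t/2}\,\mathcal Mf,\quad \sqrt2\mathcal MF\qquad(\psi,f\in\{Y,Y^2\})$$
then differs by $o(1)$ from that of
$$\psi',\quad \mathbf e,\quad Jf,\quad \mathbf e+2c(1-\tau)$$
in $L^2(\nu)\oplus\mathbb R\mathbf e$, where $\mathbf e$ is a unit vector. The limiting $D$ is block triangular with a bounded inverse.

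Let $\mathbf n$ be the component of $1$ orthogonal to $x$, so that $\|\mathbf n\|^2=1/(1+k)$. The limiting score space has the orthogonal basis $x,\mathbf n,\mathbf e$. The limit of $\mathcal V$ is
$$\operatorname{span}\{x,\ \tau,\ \mathbf e+2c\}=\operatorname{span}\{x,\ \mathbf n+\tau^\perp/\alpha,\ \mathbf e-2c\,\tau^\perp/\alpha\}.$$
This is the graph over the score space of a rank-one map of squared norm $(1+k+4c^2)\Lambda$. Its last basis vector is orthogonal to $1$ and $x$. Theorem 2.1(iii) now gives (3.4).

**Large steps.** Lemma 2.1 gives $1\le\lambda_1\le C$ and, for $t\ge2$,
$$\|K_t-1\|_{L^4(\nu\otimes\nu)}\le\sum_{j\ge1}(3e^{-t})^{\lambda_j}\le Ce^{-\lambda_1t}.\tag{3.6}$$
Put $\tilde S_*=-e^{\lambda_1t}S_*/(\lambda_1t)$. Since $\lambda_j\ge\lambda_1+j-1$, the spectral series gives $\tilde S_*K_t\to\varphi_1(x)\varphi_1(y)$ in $L^2(\nu\otimes\nu)$.

By Lemma 2.2, $S_\psi K_t$ is the kernel of $f\mapsto\int_0^tP_u\big(\psi'(P_{t-u}f)'\big)du$. With $\Gamma_{ij}=\langle\varphi_i,\psi'\varphi_j'\rangle$, this reads
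$$S_\psi K_t=(\psi-P_t\psi)(y)+\int_0^t\sum_{i,j\ge1}\Gamma_{ij}\,e^{-\lambda_iu-\lambda_j(t-u)}\varphi_i(x)\varphi_j(y)\,du.$$
Lemma 2.1 yields
$$\sum_i\Gamma_{ij}^2\le\|\psi'\varphi_j'\|^2\le C\lambda_j^2,\qquad \sum_j\frac{\Gamma_{ij}^2}{\lambda_j}=\|\psi'\varphi_i\|^2\le C\lambda_i.$$
Use the first bound for $u\le t/2$ and the second for $u>t/2$. The integrand then has norm at most $Ce^{-t/2}(1+(t-u)^{-1/2})$. Hence $S_\psi K_t\to\bar\psi(y)$ in $L^2(\nu\otimes\nu)$.

Let $S$ be $S_\psi$ or $\tilde S_*$, and let $S^\infty$ be the limit just found for $SK_t$. Each $S^\infty$ is bounded in every $L^p(\nu\otimes\nu)$. By (3.6),
$$\mathbb E[(S-S^\infty)^2;K_t\ge\tfrac12]\le2\|(S-S^\infty)K_t\|^2_{L^2(\nu\otimes\nu)}\to0.$$
Also $\mathbb P(K_t<\frac12)\le Ce^{-4\lambda_1t}$. Lemma 2.2 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E[(S-S^\infty)^2;K_t<\tfrac12]\le C\big(t+e^{2(\lambda_1-1)t}\big)e^{-2\lambda_1t}\to0.$$
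For $F=\bar\psi(y)$ and $F=\bar x\bar y$ we have $\int F\nu(y)dy=0$, so (2.4) and (3.6) give $\|\mathcal MF-F\|_2\to0$.

Thus, in $L^2(\nu\otimes\nu)$, the two limiting spaces share the plane spanned by the functions $\bar\psi(y)$. Their remaining directions are $\varphi_1(x)\varphi_1(y)$ and $\bar x\bar y$. Both are orthogonal to that plane, and the cosine of the angle between them is $\rho^2$.

By Lemma 2.1(ii), the continuous function $\rho^2$ is positive and tends to $1$ as $v\to\infty$. So the limiting $D^{-1}$ is bounded, and (3.5) follows. $\square$

**Theorem 3.2.** *There is an absolute constant $C_*$ such that, for all $\kappa,\sigma,h>0$ and $\theta\ge0$,*
$$I^{-1}\preceq\Sigma\preceq C_*I^{-1}.$$
*In particular, the risk in (2.5) is at least $a^T\Sigma a/C_*$. In the same range, $\Sigma_{33}$ and $(I^{-1})_{33}$ lie between absolute positive multiples of*
$$\frac{\sigma^2e^{2\lambda_1\kappa h}}{(1+\kappa h)^2}.$$
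*Moreover, $\sup_{t>0}\mathcal R(v,t)\to1$ as $v\to\infty$.*

*Proof.* Take $v_0=0$. The preceding proof gives $0<t_1<t_2$ such that the rescaled matrices $V$, $I$ and $D^{-1}$ are bounded for $t\notin[t_1,t_2]$. For $t\in[t_1,t_2]$, Lemma 2.2 bounds $I$ and (2.4) bounds $V$. Then $D$ is bounded, and (2.6) and (2.7) bound $D^{-1}$. This proves the first assertion.

The speed score was divided by a factor of order $1$ for $t\le t_2$, and by $\lambda_1te^{-\lambda_1t}$ for $t>t_2$. Undoing this rescaling gives the order of the two variances.

Now let $v\to\infty$. For $t\in[t_1,t_2]$, Lemma 3.1 and (2.4) give, for each score,
$$\operatorname{dist}(S,\mathcal V)\le\|\mathcal M(S-S^o)\|_2\to0,$$
so $\mathcal R\to1$ uniformly there. Also $\rho^2\to1$ and $(1+k)(1-s)\to0$. Hence $\alpha\to1$ by (3.3). Since $\|\tau^\perp\|^2\le\|1-\tau\|^2\le1-s$, we get $(1+k)\Lambda\to0$. So the limits in Theorem 3.1 tend to $1$. As $t_1$ may be arbitrarily small and $t_2$ arbitrarily large, the last assertion follows. $\square$

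## 4. Sharp constants

We now maximize the limits (3.4) and (3.5) by means of differential inequalities in $v$. Primes on $r,m,s,k$ and other functions of $v$ denote $d/dv$. Put
$$\eta=\frac{(k-1)^2}{2\alpha k}.$$
From $r'=-rm$ and (3.3) we obtain, in turn,
$$m'=s,\qquad s'=rs(k-1),\qquad k'=2m-rk(k-1)=\frac{2\alpha rk}{1-s},\qquad \alpha'=\alpha r(k\eta-1).\tag{4.1}$$
At $v=0$,
$$s=1-\frac2\pi,\qquad k=\frac2{\pi-2},\qquad \alpha=\frac{\pi-3}{\pi-2},\qquad \eta=\frac{(4-\pi)^2}{4(\pi-3)}=1.301\ldots$$

**Lemma 4.1.** *On $v\ge0$, the function $k$ is increasing, $k>7/4$, and $\eta>5/4$.*

*Proof.* By (4.1), $k$ increases from $k(0)>7/4$. Hence $s$ increases, and $1-s\le2/\pi$. Also,
$$\frac{\eta'}{r\eta}=\frac{k-1/k}{\eta(1-s)}+1-k\eta.$$
If $\eta=5/4$, then $1/(\eta(1-s))\ge2\pi/5>5/4$, and the right side exceeds $1-5/(4k)>0$. Thus $\eta$ cannot descend to $5/4$. $\square$

Write $\mu=\mu_1$, $\omega=\omega_1$, $w=1/s-1$ and $\epsilon=1-\rho^2$. Note that $kr^2=sw^2$ and $\omega=(1+\mu)s(1-\epsilon)$.

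**Lemma 4.2.** *For all real $v$,*
$$\mu'=-\frac{\omega\mu^2}{r},\qquad \frac rs\,(\log\rho^2)'\ge\epsilon\mu(2+3\mu)-(w-\mu)^2.\tag{4.2}$$
*For $v\ge0$, we have $\mu\le1$ and $\mu\le w<\frac{16}9\mu$.*

*Proof.* Let $f_z(y)$ be the Hermite function that solves $f''-yf'+zf=0$ with polynomial growth at $+\infty$. The function $\Psi(z,v)=f_z'(-v)/f_z(-v)$ satisfies the Riccati equation
$$\partial_v\Psi=\Psi^2+v\Psi+z.\tag{4.3}$$
Put $f(x)=f_z(x-v)/f_z(-v)$. Integrating its differential equation against $\nu$ gives $r\Psi=z\langle f,1\rangle$. Expanding $f-1$ in the Dirichlet basis then gives
$$\Psi=\frac zr\sum_{j\ge1}\frac{\omega_j\mu_j}{\mu_j-z}=\frac d{\mu-z}-\frac d\mu+\frac{\mu Q}r+O(\mu-z),$$
where
$$d=\frac{\omega\mu^2}r,\qquad Q=\sum_{j\ge2}\frac{\omega_j\mu_j}{\mu_j-\mu}.$$
Comparing the double and simple poles in (4.3) yields $\mu'=-d$ and $d'/d=v-2d/\mu+2\mu Q/r$. Hence $(\log\omega)'=-r+2\mu Q/r$. With (4.1),
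$$r(\log\rho^2)'=2\mu Q+\frac{\omega\mu^2}{1+\mu}-kr^2.$$
Since $\mu_j/(\mu_j-\mu)\ge1+\mu/\lambda_j$, Lemma 2.1(ii) gives $Q\ge1-\omega+\mu s\epsilon$. Substituting this bound proves (4.2).

At $v=0$ we have $\varphi_1=(x^2-1)/\sqrt2$ and $\mu=1$. So $\mu\le1$ for $v\ge0$, while $\mu\le w$ by Lemma 2.1(ii).

Initially $w/\mu=2/(\pi-2)<16/9$. With $\chi=1-1/k>3/7$, (4.1) and (4.2) give
$$r\big(\log(w/\mu)\big)'=\omega\mu-w\chi.$$
Suppose $w=\frac{16}9\mu$. Then $\omega\le(1+\mu)s=(9+7s)/16$, so the derivative is negative provided that
$$\frac{16}9\chi-\frac7{16}s>\frac9{16}.\tag{4.4}$$
This is clear if $\chi>9/16$, since $s<1$. If $\chi\le9/16$, then (3.3) and $\eta>5/4$ give
$$s=\chi\,\frac{1+\chi/\eta}{2-\chi}<1.01\,\chi.$$
The left side of (4.4) then exceeds $\frac43\chi>\frac47>\frac9{16}$. Therefore $w/\mu$ never reaches $16/9$. $\square$

**Theorem 4.1.** *Let*
$$\ell_0=\frac{(\pi-2)(\pi+2\log2-9/2)}{(\pi-3)^2}-1=0.58793\ldots$$
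*Each of the following maxima is attained at $v=0$ and nowhere else:*
$$\begin{aligned}
\max_{v\ge0}\lim_{t\to0}\mathcal R&=1+\Big(1+\frac{16(\pi-2)}{9\pi^2}\Big)\ell_0=1.7088\ldots,\\
\max_{v\ge0}\lim_{t\to0}\mathcal R_\sigma&=1+\frac{16(\pi-2)}{9\pi^2}\,\ell_0=1.1208\ldots,\\
\max_{v\ge0}\lim_{t\to\infty}\mathcal R&=\max_{v\ge0}\lim_{t\to\infty}\mathcal R_\sigma=(\pi-2)^2.
\end{aligned}$$
*By continuity, these are also the suprema over $\theta>0$.*

*Proof.* **Small steps.** Put $\ell=(1+k)\Lambda$. Since $k$ increases, it suffices by (3.4) to prove that $\ell(0)=\ell_0$ and that $\ell(v)<\ell_0$ for $v>0$.

At $v=0$, $X$ is the absolute value of a stationary Ornstein–Uhlenbeck process. Therefore
$$\|\tau\|^2=\int_0^\infty\operatorname{Cov}(X_0,X_u)\,du=\frac2\pi\int_0^1\frac{\sqrt{1-z^2}+z\arcsin z-1}{z}\,dz=\frac{\pi+2\log2-4}{\pi}.$$
Also $\|x\|=1$ and $\langle\tau,x\rangle^2=1/(2\pi)$. The component of $\tau$ orthogonal to $x$ is $\alpha\mathbf n+\tau^\perp$, so
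$$\|\tau\|^2-\frac1{2\pi}=\frac{\alpha^2(1+\ell)}{1+k}.$$
This gives $\ell(0)=\ell_0$.

For general $v$, we have $\Lambda=r^2E(v)/(\alpha^2\Phi(v))$, where
$$E(v)=\min_{a_0,a_1}\int_{-v}^\infty\Big(\frac{\Phi(-y)}{\phi(y)}-a_0-a_1y\Big)^2\phi(y)\,dy.$$
Here $v$ appears only in the limit of integration, so $E'(v)$ is the optimal integrand at $y=-v$. Since $\tau(0)=0$, we have $\tau^\perp(0)=-\alpha$, and thus $E'(v)=\phi(v)\alpha^2/r^2$. With (4.1), this gives
$$\ell'=(1+k)r-\ell\Big[\frac{2mk+rk(k-1)}{k+1}-r+2rk\eta\Big].$$
For $v\ge0$ we have $m\ge r$ and $\eta>5/4$, so the bracket is at least $r(7k/2-1)$. Since $k>7/4$,
$$\frac{1+k}{7k/2-1}<\frac{22}{41}<\ell_0.$$
Thus $\ell'<0$ whenever $\ell\ge22/41$. Consequently $\ell(v)<\ell_0$ for all $v>0$.

**Large steps.** At $v=0$, $\rho^2=k/2=1/(\pi-2)$. Hence
$$\epsilon(0)=\frac{\pi-3}{\pi-2}=0.1240\ldots>\frac{49}{405}.$$
For $v\ge0$, Lemma 4.2 gives
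$$\frac rs(\log\rho^2)'\ge\mu^2\Big(5\epsilon-\frac{49}{81}\Big).$$
So $\epsilon'<0$ whenever $\epsilon>49/405$, and $\epsilon(v)<\epsilon(0)$ for all $v>0$. Now apply (3.5). $\square$

Finally, we show that the restriction on $\theta$ in Theorem 3.2 cannot be dropped.

**Theorem 4.2.** *As $v\to-\infty$,*
$$\lim_{t\to\infty}\mathcal R_\sigma(v,t)\sim\frac{v^4}{1024}.$$
*Hence, for every fixed $h$, the loss of $\hat\sigma_n$ is unbounded over $\kappa,\sigma>0$ and $\theta<0$.*

*Proof.* Conjugation by $\sqrt\nu$ turns the Dirichlet operator into $-\partial_x^2+(x-v)^2/4-1/2$. For $v<0$, it follows that
$$\mu-\frac{v^2}4+\frac12=\min_f\int_0^\infty\Big[f'(x)^2+\Big(\frac{x^2}4+\frac{|v|x}2\Big)f(x)^2\Big]dx,$$
where $f(0)=0$ and $\int f^2dx=1$. The right side is concave and nondecreasing in $|v|$, so its derivative is bounded for $|v|\ge1$. Thus $\mu\sim v^2/4$ and $-\mu'\sim|v|/2$.

Also $r\sim|v|$, and $s\sim v^{-2}$ because $|v|X_0$ converges with all moments to a standard exponential variable. By (4.2),
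$$\rho^2=\frac{-r\mu'}{\mu^2(1+\mu)s}\sim\frac{32}{v^2}.$$
The first claim follows from (3.5). The second follows because, for fixed $h$, the pair $(v,t)$ ranges over all of $(-\infty,0)\times(0,\infty)$. $\square$

**Remark 4.1.** The best constant in Theorem 3.2 is at least $1.7088\ldots$. By Theorems 3.1, 3.2 and 4.1, any larger number bounds $\mathcal R$ outside a compact subset of $[0,\infty)\times(0,\infty)$. Whether $1.7088\ldots$ is the supremum over all intermediate steps remains open.

## 5. Numerical illustration

Table 1 gives rounded values of the limits (3.4). They are not used in the proofs.

**Table 1.** The loss of efficiency as $h\to0$.

| $v$ | $0$ | $1$ | $2$ | $2\sqrt2$ |
|---|---|---|---|---|
| $\mathcal R$ | 1.71 | 1.35 | 1.11 | 1.02 |
| $\mathcal R_\sigma$ | 1.12 | 1.05 | 1.01 | 1.00 |

The last column corresponds to the parameters $\kappa=\theta=1$, $\sigma=0.5$ simulated in [8]. For these parameters, Lemma 2.1(ii) also gives $\rho^{-4}<1.05$. In both limits, that example therefore leaves little room for improvement. The largest limiting losses over $\theta\ge0$ occur when the level of mean reversion lies at the barrier.
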